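\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\renewcommand{\bar}{\overline}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\FOMOD}{\mathrm{FO}[\exists^{(t,q)}\bar{x}]}
\newcommand{\fullLogic}{\mathrm{FO}[\exists^{(t,q)}\bar{x},\exists^{\ge c}\bar{x},\exists^{=c}\bar{x}]}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\ModSAT}{\mathrm{Mod}_p\mathrm{SAT}}
\newcommand{\fm}[1]{\mathrm{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[The number of modulo-counting quantifiers]{On the number of modulo-counting quantifiers in Presburger formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  \noindent
  We study Presburger arithmetic with modulo-, threshold- and
  exact-counting quantifiers over tuples, and ask how many counting
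  quantifiers a short formula needs. Our main result is that one is
  enough. If the moduli of all counting quantifiers are powers of one
  prime $p$, then a formula, free variables allowed, can be translated
  in polynomial time into an equivalent one whose only counting
  quantifier is unary and counts modulo $p$. For arbitrary moduli, the
  same holds with one unary H\"artig quantifier in its place. We also
  show that non-unary modulo-counting quantifiers can be made unary in
  polynomial time, where the known translation takes doubly
  exponential time, and that all counting quantifiers can be removed
  in singly exponential time.

  An exponential cost for this removal is unavoidable if the counted
  formula is treated as an unknown predicate. For unrestricted
  translations and moduli that are powers of $p$, polynomial size is
  achievable if and only if the satisfying assignments of a circuit
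  can be counted modulo $p$ within certain bounds on alternating time.

  To prove the main result, we replace the free variables by small
  representatives of their values and then apply the constructions of
  Valiant and Vazirani, Toda, and Beigel and Tarui to formulas of
  unbounded depth. The resulting circuits have doubly exponential
  size, but short Presburger formulas can describe them.
\end{abstract}

\maketitle

\section{Introduction}

The first-order theory of the integers with addition and order is
decidable by quantifier elimination \cite{Pre30}. Its formulas can be
very succinct. Fischer and Rabin \cite{FR74} defined multiplication of
numbers of triply exponential magnitude by formulas of linear size, and
Berman \cite{Ber80} showed the theory to be complete for doubly
exponential time with linearly many alternations.

Several counting quantifiers can be added to first-order logic $\FO$
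without making new sets of integers definable. Apelt \cite{Ape66} proved
this for the unary H\"artig quantifier, where $Iz\colon(\alpha,\beta)$
states that $\alpha$ and $\beta$ have equally many witnesses $z$; see
also \cite{Sch05,CHM22}. Habermehl and Kuske \cite{HK15} studied unary
modulo-counting quantifiers. In \cite{HK23}, they moved on to the logic
$\fullLogic$, which we call the \emph{full logic}. It counts tuples,
either up to a threshold $c$ or modulo a number $q$, and they showed its
theory to be decidable in doubly exponential space.

Since all these logics define the same sets, what distinguishes them is
the length of their formulas. Here, thresholds are well understood:
they can be removed in polynomial time \cite{HK23}. Much less is known
about modulo counting. The translation in \cite{HK23} from non-unary to
unary modulo-counting quantifiers takes doubly exponential time and
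increases the number of these quantifiers accordingly. The only way of
removing them that we are aware of is to eliminate all quantifiers,
which Chistikov, Haase and Mansutti \cite[Theorem~17]{CHM21} do in triply
exponential time in the unary case.

This paper asks how many counting quantifiers are needed if formulas
are to stay short. We prove the following for formulas of the full
logic, whose free variables range over all of $\bZ$.
\begin{itemize}
\item If all counting moduli are powers of one prime $p$, one can
  compute in polynomial time an equivalent formula
  \[
    \exists u\,\forall v\,\exists^{(1,p)}z\colon\beta
    \qquad\text{with }\beta\in\FO\,.
  \]
  For arbitrary moduli, one can compute in polynomial time an
  equivalent formula whose only counting quantifier is one unary
  H\"artig quantifier (Theorem~\ref{T-one}).
\item For arbitrary moduli, each modulo-counting quantifier can be
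  replaced by one unary quantifier of the same modulus, in polynomial
  time overall (Theorem~\ref{T-unary}).
\item An equivalent formula from $\FO$ can be computed in singly
  exponential time (Theorem~\ref{T-none}).
\end{itemize}
As a by-product, the theory of the full logic is decidable in doubly
exponential time with one query to a $\#\mathrm{P}$-oracle
(Corollary~\ref{C-sharp}), which sharpens the space bound of
\cite{HK23}.

We then examine the cost of removing the last counting quantifier. The
elimination of thresholds in \cite{HK23} inserts the counted formula
into a template without inspecting it. For parity, we determine the
optimal size of such templates up to a constant factor, and it is
exponential (Proposition~\ref{P-template}). For unrestricted
translations, we do not prove an unconditional lower bound. We show
instead that, for each prime, the existence of a polynomial translation
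is equivalent to a statement on alternating Turing machines
(Theorem~\ref{T-equiv}). In particular, a superpolynomial lower bound
would imply $\mathrm{P}\neq\mathrm{PSPACE}$.

The collapse of nested counting is a familiar phenomenon in complexity
theory. We use the isolation technique of Valiant and Vazirani
\cite{VV86} and the modulus-amplifying polynomials of Toda
\cite{Tod91}, Yao \cite{Yao90}, and Beigel and Tarui \cite{BT94}; see
\cite{AG94} for a uniform version. Closest in spirit to our main result
are the papers \cite{BKZ15,Bus17}, which phrase these collapses in terms
of formulas of bounded arithmetic. Our setting differs in that
multiplication is not available, quantifiers and parameters are
unbounded, and the translation has to be polynomial although the nesting
depth and the binary moduli are part of the input. The proof has three
steps.
\begin{enumerate}
\item The bounds on quantifier elimination from \cite{HK23} show that a
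  formula cannot distinguish its arguments from suitable arguments of
  triply exponential magnitude. Such representatives go back to
  Ferrante and Rackoff \cite{FR79}. Our point is that a short
  first-order formula can pass from a tuple to its representatives.
\item On representatives, the formula becomes a quantified
  propositional formula of doubly exponential size. We collapse it in
  polynomially many rounds. Each round raises the size to a constant
  power, so the result is still of doubly exponential size.
\item This result is never written down. We describe the algorithm that
  produces it by a short first-order formula.
\end{enumerate}

\section{Preliminaries}

Logarithms are to base $2$, and $\norm{\bar a}$ is the largest absolute
value of an entry of $\bar a$.

\paragraph{Formulas}
We use the syntax of \cite{HK23}. Terms are built from variables and
integers by addition and by multiplication with integer constants.
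Atomic formulas are inequalities $s<t$ and congruences $s\equiv_q t$.
The logic $\FO$ has the connectives $\lnot,\land,\lor,\to,\leftrightarrow$
and the quantifier $\exists$, and we use the usual abbreviations. The
logic $\FOMOD$ adds formulas $\exists^{(t,q)}\bar y\colon\chi$, for a
term $t$, an integer $q\ge2$, and a tuple $\bar y$ of distinct
variables. Such a formula holds if the number of tuples $\bar y$
satisfying $\chi$ is finite and congruent to the value of $t$ modulo
$q$. We call $q$ a \emph{counting modulus}; the moduli of atomic
formulas will never be restricted. The full logic also has
$\exists^{\ge c}\bar y$ and $\exists^{=c}\bar y$ for constants $c\ge1$.

In the size $|\varphi|$ of a formula, numbers count with their binary
length and each occurrence of a variable counts as one. Equivalence of
formulas means equal truth values in $\bZ$ under all assignments. We
assume that bound variables are renamed apart. When convenient, we add
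an unused free variable, so that tuples of free variables are not
empty.

We need two results of Habermehl and Kuske.

\begin{thm}[{\cite[Sections 3.1 and 4]{HK23}}]\label{T-HK}\hfill
  \begin{enumerate}
  \item A formula of the full logic can be translated in polynomial
    time into an equivalent formula from $\FOMOD$. The translation
    neither introduces nor duplicates modulo-counting quantifiers.
  \item Let $\varphi\in\FOMOD$ bind at most $d$ variables along each
    branch of its syntax tree. Let $P\ge2$ bound all its moduli and the
    coefficients of its inequalities, and let $C\ge2$ bound the
    constants of its inequalities (in absolute value, after collecting
    terms). Then $\varphi$ is equivalent to a quantifier-free formula
    with the corresponding bounds $P^{4^d}$ and $2^{P^{4^d}}\cdot C$.
  \end{enumerate}
\end{thm}

\paragraph{Large numbers}
Throughout, we write
\[
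  A_j=2^{2^j}\qquad\text{and}\qquad B_j=2^{A_j}\,.
\]
Thus $A_j^{2^i}=A_{j+i}$, $B_{j+1}=B_j^{A_j}$, and $B_j=A_{2^j}$.

\subsection{Turing machines as short formulas}

Fischer and Rabin \cite{FR74} construct, in time polynomial in $j$, two
first-order formulas of size $O(j)$ with the following meaning for
natural numbers $x,y,z$:
\begin{itemize}
\item $\fm{Mult}_j(x,y,z)$ holds iff $x<A_j$ and $xy=z$;
\item $\fm{Prod}_j(x,y,z)$ holds iff $x,y,z<g_j$ and $xy=z$, where $g_j$
  is some number with $g_j\ge B_j$.
\end{itemize}
Note that $y$ is not bounded in the first formula. By distinguishing
signs, it also yields the product of any integer with an integer of
absolute value below $A_j$.

By results of Bennett \cite{Ben62} and Wrathall \cite{Wra78} (see also
\cite[Section~V.2]{HP93}), every relation on $\bN$ that is decidable in
linear time on binary inputs can be defined from the relations $x+y=z$
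and $xy=z$ using Boolean connectives and quantifiers bounded by
variables. This gives the following form of the simulation of machines
from \cite{FR74,Ber80}.

\begin{lem}\label{L-machine}
  Fix a deterministic Turing machine with $k$ integer inputs. From
  $j\ge1$, one can compute in time polynomial in $j$ a formula from
  $\FO$ of size $O(j)$ that holds for $\bar a\in\bZ^k$ iff
  $\norm{\bar a}<B_j$ and the machine accepts $\bar a$ within $A_j$
  steps.
\end{lem}

\begin{proof}
  We treat the $2^k$ sign patterns separately and may thus assume the
  inputs to be natural numbers. Consider the tuples $(\bar a,j,z)$ such
  that $z\ge B_j$, $\norm{\bar a}<B_j$, and the machine accepts $\bar a$
  within $A_j$ steps. They can be recognised in linear time, since
  $z\ge B_j$ means that $z$ has more than $A_j$ bits. Take a bounded
  formula defining this relation and obtain $\delta$ from it by
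  replacing multiplication with $\fm{Prod}_{j+1}$. Then $\delta$ is
  correct on all arguments below $g_{j+1}$. The condition $x<g_{j+1}$ is
  expressed by $\fm{Prod}_{j+1}(x,1,x)$. Since $B_j<g_{j+1}$, the formula
  \[
    \exists z\colon\bigl(0\le x_1,\dots,x_k,z<g_{j+1}\land\delta(\bar x,j,z)\bigr)
  \]
  is as required.
\end{proof}

In particular, $|x|<B_j$ is expressible in size $O(j)$. A running time
polynomial in $A_j$ is covered by increasing $j$ by a constant.

We fix an injective coding $\langle a_1,\dots,a_k\rangle\in\bN$ of all
finite tuples of integers. We require that the length of a code is
linear in the total length of the entries and that codes can be
computed, recognised and decoded in polynomial time. For $k\le j$, there
is a formula $\fm{Code}_j(y_1,\dots,y_k,z)$ of size $O(kj)$ expressing
\[
  \norm{\bar y}<B_j\ \land\ z=\langle\bar y\rangle\,.
\]
To obtain it, apply Lemma~\ref{L-machine} to a machine that, on input
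$(z,k,i,y)$, tests whether $z$ codes a $k$-tuple with $i$-th entry $y$,
and use the resulting formula once for each $i$.

\section{Small parameters and small witnesses suffice}

Lemma~\ref{L-machine} speaks about a finite range of integers, whereas
our translations have to be correct on all of $\bZ$. This section
bridges the gap.

\begin{defi}
  For $\bar a,\bar b\in\bZ^k$, let $\bar a\sim_m\bar b$ if
  \begin{itemize}
  \item $\bar c\cdot\bar a<d\iff\bar c\cdot\bar b<d$ for all
    $\bar c\in\bZ^k$ and $d\in\bZ$ with $\norm{\bar c}<A_m$ and
    $|d|<B_m$, and
  \item $a_i\equiv_q b_i$ for all $1\le i\le k$ and $1\le q<A_m$.
  \end{itemize}
  A subset of $\bZ^k$ is \emph{$m$-invariant} if it is a union of
  $\sim_m$-classes. A formula is $m$-invariant if it defines such a
  set.
\end{defi}

The relation $\sim_m$ has finitely many classes and is refined by
$\sim_{m+1}$.

\begin{lem}\label{L-invariant}
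  There is an integer $\kappa\ge3$ such that all subformulas of a
  formula $\varphi\in\FOMOD$ are $m$-invariant whenever
  $m\ge\kappa|\varphi|$.
\end{lem}

\begin{proof}
  Let $n=|\varphi|$. Theorem~\ref{T-HK}(2) applies to each subformula
  with $d\le n$ and $P,C\le2^{O(n)}$. For sufficiently large $\kappa$,
  the resulting bounds are smaller than $A_{\kappa n}$ and
  $B_{\kappa n}$, respectively. Hence all atomic formulas in the
  quantifier-free equivalent are $m$-invariant.
\end{proof}

We next bound the elements of a class. For this, we use
\cite[Theorem~17.1]{Sch86}. Let $M\bar u\le\bar e$ be a system of
inequalities with integer entries in $k$ unknowns, and let $\Delta\ge1$
bound the absolute values of the subdeterminants of $(M\mid\bar e)$. Then
the convex hull of the integer solutions equals
$\mathrm{conv}(U)+\mathrm{cone}(V)$ for finite sets $U,V$ of integer
vectors of norm at most $(k+1)\Delta$.

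\begin{lem}\label{L-class}
  Let $m\ge3$, $1\le k\le m$, and let $K\subseteq\bZ^k$ be a
  $\sim_m$-class. Then $K$ contains a tuple of norm less than
  $B_{m+1}$. If $K$ is finite, all its elements have norm less than
  $B_{m+1}$. If $K$ is infinite, it contains a tuple $\bar b$ with
  $B_{m+1}\le\norm{\bar b}<2B_{m+1}$.
\end{lem}

\begin{proof}
  Write $A=A_m$ and $B=B_m$, and let $L\le A^A=B^{2^m}$ be the least
  common multiple of $1,\dots,A-1$. There is
  $\bar r\in\{0,\dots,L-1\}^k$ such that $K$ consists of those tuples
  $\bar x=\bar r+L\bar u$ with $\bar u\in\bZ^k$ that satisfy certain
  inequalities $\bar c\cdot\bar x\le d$, where $\norm{\bar c}<A$ and
  $|d|\le B$. Such an inequality is equivalent to
  \[
    \bar c\cdot\bar u\le\bigl\lfloor(d-\bar c\cdot\bar r)/L\bigr\rfloor\,,
  \]
  whose right-hand side has absolute value at most $B+kA+1\le B^2$. We
  may therefore take $\Delta=(k+1)!\,A^kB^2$. Since $(m+2)!\le B$ and
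  $A^m\le B$, we get
  \[
    L\cdot\bigl(1+(k+1)\Delta\bigr)\le L\cdot(k+2)!\,A^kB^2
    \le B^{2^m+4}<B^A=B_{m+1}\,.
  \]
  Let $U$ and $V$ be as above. As $K$ is not empty, there is some
  $\bar u\in U$, and $\bar r+L\bar u$ is an element of $K$ of norm less
  than $B_{m+1}$. If $V$ contains no non-zero vector, the same bound
  holds for all of $K$. Otherwise, let $\bar0\neq\bar v\in V$. Then $K$
  contains the infinite sequence $\bar r+L\bar u+iL\bar v$ for $i\in\bN$.
  Its steps have norm less than $B_{m+1}$, so its first member of norm
  at least $B_{m+1}$ has norm less than $2B_{m+1}$.
\end{proof}

The first consequence concerns free variables.

\begin{cor}\label{C-rep}
  For $m\ge3$ and $k\le m$, one can compute in time polynomial in $m$ a
  formula $\fm{Rep}_m(\bar x,\bar x')\in\FO$ of size $O(km)$ that
  expresses $\bar x\sim_m\bar x'\land\norm{\bar x'}<B_{m+1}$ for
  $k$-tuples. If $\varphi(\bar x)$ is $m$-invariant and $\psi$ agrees
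  with $\varphi$ on all tuples of norm less than $B_{m+1}$, then
  \[
    \varphi(\bar x)\iff\exists\bar x'\colon
    \bigl(\fm{Rep}_m(\bar x,\bar x')\land\psi(\bar x')\bigr)\,.
  \]
\end{cor}

\begin{proof}
  Write down the definition of $\sim_m$, quantifying universally over
  $\bar c$, $d$ and $q$. Each product in it, including those that
  express divisibility by $q$, has a factor of absolute value less than
  $A_m$. So $O(k)$ copies of $\fm{Mult}_m$ suffice, and the bounds $B_m$
  and $B_{m+1}$ are expressed by Lemma~\ref{L-machine}. The equivalence
  holds because, by Lemma~\ref{L-class}, a suitable $\bar x'$ always
  exists.
\end{proof}

The second consequence concerns bound variables. It is a version for
tuples of the bounds on witnesses in \cite[Section~5]{HK23}.

\begin{cor}\label{C-witness}
  Let $3\le m\le j$, and let $\chi(\bar x,\bar y)$ be $m$-invariant, where
  $\bar x$ and $\bar y$ have at most $m$ entries each. Let
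  $\norm{\bar a}<B_j$ and $S=\{\bar b\mid\chi(\bar a,\bar b)\text{ holds}\}$.
  \begin{enumerate}
  \item If $S$ is finite, all its elements have norm less than $B_{j+2}$.
  \item If $S$ is infinite, it contains some $\bar b$ with
    $B_{j+2}\le\norm{\bar b}<B_{j+3}$.
  \end{enumerate}
  In particular, if $S\neq\emptyset$, then $S$ has an element of norm
  less than $B_{j+3}$.
\end{cor}

\begin{proof}
  For $\norm{\bar c}<A_m$ and $|d|<B_m$, we have
  $|d-\bar c\cdot\bar a|<B_m+mA_mB_j\le B_{j+1}$. Hence
  $\bar b\sim_{j+1}\bar b'$ implies $(\bar a,\bar b)\sim_m(\bar a,\bar b')$,
  and $S$ is a finite union of $\sim_{j+1}$-classes. Apply
  Lemma~\ref{L-class} to these classes.
\end{proof}

\section{Replacing one quantifier at a time}

The two translations in this section are local. Each replaces a
quantifier by an expression that mentions the quantified formula only
once, so that the costs of all replacements add up.

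\subsection{Elimination of tuples}

We would like to count codes of tuples instead of tuples. Our formulas
can only code tuples of bounded norm. But once the parameters are
small, any finite set of witnesses lies in such a range. A witness
outside the range thus proves that there are infinitely many, and we
report this by making every integer a witness.

\begin{lem}\label{L-unary}
  Let $m\ge3$ and
  $\alpha(\bar x)=\exists^{(t,q)}\bar y\colon\chi(\bar x,\bar y)$. Suppose
  that $\alpha$ and $\chi$ are $m$-invariant, that $\bar x$ and $\bar y$
  have at most $m$ entries each, and that $q\le2^m$. In time polynomial
  in $|\alpha|+m$, one can compute an equivalent formula
  \[
    \exists\bar x'\colon\bigl(\fm{Rep}_m(\bar x,\bar x')\land
    \exists^{(0,q)}z\colon\theta(\bar x',z)\bigr)
  \]
  of size $|\alpha|+O(m^2)$, where $\theta$ is built from one copy of
  $\chi$ by first-order means. For every value of $\bar x'$, the set of
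  witnesses of $\theta$ is infinite or contained in $(-B_j,B_j)$, where
  $j=m+O(1)$.
\end{lem}

\begin{proof}
  Let $\theta$ be the formula
  \begin{align*}
    &\exists r\colon\bigl(0\le r<q\land r\equiv_q-t(\bar x')\land -r\le z<0\bigr)\\
    \lor\ &\exists\bar y\colon\Bigl(\chi(\bar x',\bar y)\land
      \bigl(\norm{\bar y}\ge B_{m+3}\lor\fm{Code}_{m+3}(\bar y,z)\bigr)\Bigr)\,.
  \end{align*}
  Either every integer is a witness of $\theta$, or every witness lies
  in $(-q,0)$ or is a code with $O(mA_{m+3})$ bits. This proves the last
  claim.

  Now let $\norm{\bar x'}<B_{m+1}$. If $\chi$ has infinitely many
  witnesses $\bar y$, then one of them has norm at least $B_{m+3}$. So
  $\theta$ holds for all $z$, and both $\alpha(\bar x')$ and
  $\exists^{(0,q)}z\colon\theta$ are false. If $\chi$ has a finite number
  $N$ of witnesses, all of them have norm less than $B_{m+3}$ by
  Corollary~\ref{C-witness}. Then $\theta$ has $N$ non-negative and
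  $(-t)\bmod q$ negative witnesses. Their total is divisible by $q$ iff
  $N\equiv_q t$. The equivalence follows from Corollary~\ref{C-rep}.
\end{proof}

\begin{thm}\label{T-unary}
  A formula $\varphi$ of the full logic can be translated in polynomial
  time into an equivalent formula that has one unary quantifier
  $\exists^{(0,q)}z$ for each quantifier $\exists^{(t,q)}\bar y$ of
  $\varphi$, and no further counting quantifiers.
\end{thm}

\begin{proof}
  By Theorem~\ref{T-HK}(1), assume $\varphi\in\FOMOD$. Let $n=|\varphi|$
  and $m=\kappa n$. Apply Lemma~\ref{L-unary} to all modulo-counting
  quantifiers, from the inside out. Invariance is preserved under
  equivalence, so by Lemma~\ref{L-invariant} the same $m$ serves in all
  steps. There are at most $n$ steps, each of which adds $O(m^2)$
  symbols.
\end{proof}

Unlike the doubly exponential translation in \cite{HK23}, this one does
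not preserve the quantifier depth, which is needed there to obtain
Theorem~\ref{T-HK}(2).

\subsection{Elimination of unary modulo-counting quantifiers}

At the price of one exponential, a whole set of witnesses fits into a
single variable, and a machine can count its elements.

\begin{lem}\label{L-list}
  From $j$ and $2\le q\le2^j$, one can compute in time $2^{O(j)}$
  first-order formulas $\fm{List}(w)$ and $\fm{In}(w,z)$ of size $O(2^j)$
  with the following property. For every set $P\subseteq\bZ$,
  \begin{equation}\label{eq:list}
    \exists w\colon\Bigl(\fm{List}(w)\land\forall z\colon
    \bigl(P(z)\leftrightarrow\fm{In}(w,z)\bigr)\Bigr)
  \end{equation}
  holds iff $P\subseteq(-B_j,B_j)$ and $q$ divides $|P|$.
\end{lem}

\begin{proof}
  One machine tests, on input $(w,j,q)$, whether $w$ codes a strictly
  increasing tuple over $(-B_j,B_j)$ whose length is a multiple of $q$. A
  second machine tests, on input $(w,z)$, whether $z$ is an entry of the
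  tuple coded by $w$. The relevant codes have $O(A_jB_j)$ bits, so time
  polynomial in $B_j=A_{2^j}$ suffices for acceptance. Apply
  Lemma~\ref{L-machine} with parameter $2^j+O(1)$.
\end{proof}

\begin{thm}\label{T-none}
  A formula $\varphi\in\FOMOD$ can be translated into an equivalent
  formula from $\FO$ in time $2^{O(|\varphi|)}$. For the full logic, time
  $2^{\mathrm{poly}(|\varphi|)}$ suffices.
\end{thm}

\begin{proof}
  Proceed as for Theorem~\ref{T-unary}. After each use of
  Lemma~\ref{L-unary}, replace $\exists^{(0,q)}z\colon\theta$ by
  \eqref{eq:list} with $\theta$ in place of $P(z)$. This is correct by
  the last claim of Lemma~\ref{L-unary}, and it adds $O(2^m)$ symbols.
  The second statement follows with Theorem~\ref{T-HK}(1).
\end{proof}

\section{A single counting quantifier suffices}

In this section, we merge all counting quantifiers of a formula into
one. The work is done on propositional formulas of doubly exponential
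size.

\begin{defi}
  A \emph{block} is a tuple of distinct Boolean variables.
  \emph{Propositional formulas} are built from Boolean circuits, taken
  as atomic formulas, using $\lnot$, $\land$, and the quantifiers
  $\exists Y$ and $\Mod_pY$ for blocks $Y$ and primes $p$. We write
  $\#_YG$ for the number of assignments to $Y$ that satisfy $G$; it is a
  function of the remaining free variables. The formula
  $\Mod_pY\colon G$ holds iff $\#_YG$ is \emph{not} divisible by $p$.

  The \emph{rank} of a formula is the nesting depth of its quantifiers,
  irrespective of the lengths of the blocks. In its size, primes are
  counted in unary. A formula without $\exists$ is \emph{modular}.
\end{defi}

We write $[G]\in\{0,1\}$ for the truth value of $G$, and we identify
assignments to a block $Y$ with numbers in $[0,2^{|Y|})$. Functions of
the form $\#_YG$ include the constants $c=\#_Y(Y<c)$, and they are closed
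under products and sums. Namely, after renaming $Y$ and $Y'$ into
disjoint fresh blocks,
\begin{equation}\label{eq:closure}
  \begin{aligned}
    \#_YG\cdot\#_{Y'}G'&=\#_{YY'}(G\land G')\,,\\
    \#_YG+\#_{Y'}G'&=\#_{bYY'}\bigl((b\land G\land Y'=0)\lor(\lnot b\land G'\land Y=0)\bigr)\,,
  \end{aligned}
\end{equation}
where $b$ is a fresh variable. Neither rule duplicates $G$ or $G'$, and
each adds a number of symbols linear in the lengths of the blocks.
Hence an expression built with $+$ and $\cdot$ from such functions and
from natural numbers in binary can be brought into the form $\#_WH$ in
polynomial time. Here, $H$ is a Boolean combination of circuits and of
renamed copies of the given formulas.

\subsection{Translation into propositional formulas}

\begin{lem}\label{L-prop}
  Let $\varphi(\bar x)\in\FOMOD$, $n=|\varphi|$, and $m=\kappa n$. In time
  $A_{O(n)}$, one can compute a propositional formula $F(X)$ of rank at
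  most $n$ such that, for $\norm{\bar a}<B_{m+1}$, the binary
  representation of $\bar a$ satisfies $F$ iff $\varphi(\bar a)$ holds.
  Every prime in $F$ divides a counting modulus of $\varphi$.
\end{lem}

\begin{proof}
  Integers of absolute value less than $B_j$ are represented by blocks
  of $A_j+1$ bits in two's complement. A subformula in the scope of $i$
  quantifiers will be translated correctly for arguments of norm less
  than $B_j$, where $j=m+1+3i$. Atomic formulas become circuits of size
  polynomial in $n$ and $A_j$, and connectives are expressed by $\lnot$
  and $\land$.

  Now consider a quantified subformula in the scope of $i$ quantifiers.
  Let $G$ be the translation of its body, with the block $Y$
  representing the bound variables. Then $G$ is correct for norms less
  than $B_{j+3}$. By Lemma~\ref{L-invariant} and
  Corollary~\ref{C-witness}, an existential quantifier can be translated
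  into $\exists Y\colon(\norm Y<B_{j+3}\land G)$. For the same reason, a
  subformula that starts with $\exists^{(t,q)}\bar y$ holds iff
  \[
    \lnot\exists Y\colon\bigl(B_{j+2}\le\norm Y<B_{j+3}\land G\bigr)
  \]
  holds and $q$ divides
  \[
    f=\#_Y\bigl(\norm Y<B_{j+2}\land G\bigr)+\#_Z\bigl(Z<(-t)\bmod q\bigr)\,,
  \]
  where $Z$ is a block of $n$ bits. Using \eqref{eq:closure}, write
  $f=\#_{Y'}G'$.

  It remains to express divisibility by each maximal prime power $p^e$
  dividing $q$, for which we use the standard reduction from prime
  powers to primes. By Lucas' theorem, $\binom f{p^h}$ is congruent
  modulo $p$ to the digit of weight $p^h$ in the base-$p$ expansion of
  $f$. Hence $p^e$ divides $f$ iff
  \[
    \bigwedge_{0\le h<e}\lnot\,\Mod_p\,Y'_1\cdots Y'_{p^h}\colon
    \Bigl(Y'_1<\dots<Y'_{p^h}\land\bigwedge_{1\le\nu\le p^h}G'(Y'_\nu)\Bigr)\,.
  \]

  Each quantifier of $\varphi$ increases the rank by one. Since
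  $q\le2^n$, it can be factored by trial division. The translation of a
  subformula consists of $2^{O(n)}$ copies of the translations of its
  immediate subformulas and $A_{O(n)}$ further symbols. The total size
  is thus $2^{O(n^2)}\cdot A_{O(n)}=A_{O(n)}$, and the time needed is
  polynomial in this bound.
\end{proof}

\subsection{Elimination of existential quantifiers}

Following Valiant and Vazirani \cite{VV86}, we test a set for
non-emptiness by intersecting it with random affine subspaces, hoping to
be left with exactly one element. The test can only err by overlooking a
witness. Therefore the random choices can be guessed once and for all,
and verified by a universal quantifier.

\begin{lem}\label{L-isolate}
  Let $F(X)$ be a propositional formula of size $s$ and rank at most
  $d\ge1$, and let $p$ be a prime. In time $(s+p)^{O(d)}$, one can
  compute modular formulas $F^*(X,R)$ and $H(X,R,V)$ of rank at most
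  $d$, using only $p$ and the primes of $F$, such that
  \begin{enumerate}
  \item for more than half of the assignments to $R$, the formula $F^*$
    is equivalent to $F$, and
  \item $F$ is equivalent to $\exists R\,\forall V\colon H$.
  \end{enumerate}
\end{lem}

\begin{proof}
  The fresh block $R$ lists the coefficients of $8s$ affine maps
  $h_1,\dots,h_{8s}\colon\mathbb F_2^s\to\mathbb F_2^{s+1}$. We apply
  these maps to shorter blocks by padding with zeros. For subformulas
  $G$ of $F$, define $G^*$ inductively. Circuits stay unchanged, the
  operation commutes with $\lnot$, $\land$ and all modular quantifiers,
  and
  \[
    (\exists Y\colon G)^*=\bigvee_{1\le i\le8s}\ \bigvee_{1\le j\le s+1}
    \Mod_pY\colon\bigl(G^*\land h_i(Y)\text{ starts with $j$ zeros}\bigr)\,.
  \]
  Each level of quantifiers multiplies the size by a polynomial in
  $s+p$, and the rank does not change.

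  Say that an affine map $h$ \emph{isolates} a set
  $S\subseteq\mathbb F_2^s$ if, for some $j$, there is exactly one
  $y\in S$ such that $h(y)$ starts with $j$ zeros. For $S\neq\emptyset$,
  choose $1\le j\le s+1$ with $\mu=|S|\cdot2^{-j}\in[\frac14,\frac12]$.
  The values of a random affine map are uniform and pairwise
  independent. So it isolates $S$ with probability at least
  $\mu-\mu^2\ge\frac3{16}$. The probability that none of the maps $h_i$
  isolates $S$ is thus at most $(13/16)^{8s}<4^{-s}$.

  The subformulas $\exists Y\colon G$ of $F$, under all assignments to
  their free variables, have at most $s\cdot2^s$ sets of witnesses. Call
  $R$ \emph{good} if each non-empty one among them is isolated by some
  $h_i$. The fraction of assignments that are not good is less than
  $s\cdot2^{-s}\le\frac12$. For good $R$, induction shows that $G^*$ is
  equivalent to $G$ for all subformulas $G$. This proves~(1).

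  For (2), let $H$ be the conjunction of $F^*$ and of the implications
  \begin{equation}\label{eq:check}
    G^*\to(\exists Y\colon G)^*
  \end{equation}
  for all subformulas $\exists Y\colon G$ of $F$. In these implications,
  all free variables outside $R$, including the free occurrences of $Y$
  in the premise, are renamed into fresh variables. These form the
  block $V$.

  If $R$ is good, all implications \eqref{eq:check} are valid. So $F$
  implies $\exists R\,\forall V\colon H$. Conversely, fix any $R$ for
  which they are valid. Then $\exists Y\colon G^*$ implies
  $(\exists Y\colon G)^*$. The reverse implication always holds, since a
  set whose size is not divisible by $p$ is not empty. By induction,
  $G^*$ is again equivalent to $G$ for all subformulas $G$. Hence
  $\forall V\colon H$ implies $F$.
\end{proof}

\subsection{Elimination of nested modular quantifiers}

By Fermat's little theorem, the truth value of $\Mod_pY\colon G$ is
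congruent to $(\#_YG)^{p-1}$ modulo $p$. So it can be absorbed into an
enclosing count modulo the same prime. To pass from one prime to
another, we need the congruence modulo a high power of $p$. This is the
method of \cite{Tod91,Yao90,BT94}. We give the proof, since we need a
time bound whose exponent depends neither on the prime nor on the rank.

\begin{lem}\label{L-peel}
  From a modular formula $H$, a prime $p$, and $K\ge1$, one can compute
  in time polynomial in $|H|+p+K$ a fresh block $W$ and a modular
  formula $H'$ such that
  \[
    \#_WH'\equiv[H]\pmod{p^K}
  \]
  under all assignments. The formula $H'$ is a Boolean combination of
  circuits and of renamed copies of
  \begin{itemize}
  \item the bodies of those outermost quantified subformulas of $H$ that
    start with $\Mod_p$, and
  \item the remaining outermost quantified subformulas of $H$.
  \end{itemize}
\end{lem}

\begin{proof}
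  The polynomial
  \[
    T(u)=\sum_{i=K}^{2K-1}\binom{2K-1}{i}u^i(1-u)^{2K-1-i}
  \]
  is divisible by $u^K$ in $\bZ[u]$. By the binomial theorem, $1-T(u)$ is
  divisible by $(1-u)^K$. Let $Q(u)$ be $T(u^{p-1})$ with its
  coefficients reduced to the range $[0,p^K)$. Then, modulo $p^K$, we
  have $Q(f)\equiv0$ if $p$ divides $f$, and $Q(f)\equiv1$ otherwise.

  Define an expression $E(H)$ by
  \begin{align*}
    E(\lnot G)&=1+(p^K-1)\cdot E(G)\,,&
    E(G\land G')&=E(G)\cdot E(G')\,,\\
    E(\Mod_pY\colon G)&=Q(\#_YG)\,,
  \end{align*}
  and by $E(G)=[G]$ if $G$ is a circuit or starts with a quantifier for
  another prime. Note that $[G]$ is a count over the empty block. By
  induction, $E(H)\equiv[H]\pmod{p^K}$. The recursion does not enter
  quantified subformulas, and $Q$ has degree less than $2Kp$. Hence
  $E(H)$, with all powers written as products, has size polynomial in
  $|H|+p+K$. Now apply \eqref{eq:closure}.
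\end{proof}

\begin{prop}\label{P-flatten}
  Let $H$ be a modular formula of rank at most $d\ge1$ whose primes
  belong to a finite set $\Pi\neq\emptyset$, and let $W_0$ be a block.
  Let $\sigma$ be the sum of $|H|$, $|W_0|$, and the primes in $\Pi$, and
  let $e=d\cdot|\Pi|$. In time $\sigma^{2^{O(e)}}$, one can compute a
  circuit $C$, a block $W$, and powers $q_1,\dots,q_e>1$ of primes from
  $\Pi$ such that, under all assignments,
  \[
    \#_{W_0}H=\rho(\#_WC)\,,\quad\text{where }
    \rho(N)=\bigl(\cdots((N\bmod q_e)\bmod q_{e-1})\cdots\bigr)\bmod q_1\,.
  \]
  In particular, $\#_WC\equiv_p\#_{W_0}H$ if $\Pi=\{p\}$.
\end{prop}

\begin{proof}
  Let $p_1,\dots,p_e$ run through $\Pi$ cyclically, $d$ times, and set
  $H_0=H$. In round $i$, apply Lemma~\ref{L-peel} to $H_{i-1}$, $p_i$,
  and $K_i=1+|W_0\cdots W_{i-1}|$. This yields $W_i$ and $H_i$. Put
  $q_i=p_i^{K_i}$ and $N_i=\#_{W_0\cdots W_i}H_i$. Summing the congruence
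  from the lemma over all assignments to $W_0\cdots W_{i-1}$ gives
  $N_i\equiv N_{i-1}\pmod{q_i}$. Since $0\le N_{i-1}\le2^{K_i-1}<q_i$, we
  get $N_{i-1}=N_i\bmod q_i$, and therefore $N_0=\rho(N_e)$.

  Suppose the current formula has rank $r\ge1$ at the start of a pass
  through $\Pi$. No round increases the rank, so during this pass all
  quantified subformulas of rank $r$ are outermost. The round for a
  prime $p$ removes those that start with $\Mod_p$. Later rounds do not
  bring them back, since they only copy existing quantified
  subformulas. Hence each pass lowers the rank, and $H_e$ has rank $0$.
  We take $C=H_e$ and $W=W_0\cdots W_e$.

  The time for a round, and thus the size of its output, is polynomial
  in the size of the data present before the round. So round $i$ takes
  time at most $\sigma^{c^i}$ for some constant $c$.
\end{proof}

\subsection{Back to the integers}

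We can now prove our main result.

\begin{thm}\label{T-one}
  Let $\varphi(\bar x)$ be a formula of the full logic.
  \begin{enumerate}
  \item Given $\varphi$ and a prime $p$ such that all counting moduli of
    $\varphi$ are powers of $p$, one can compute in polynomial time a
    formula $\beta\in\FO$ with
    \[
      \varphi\iff\exists u\,\forall v\,\exists^{(1,p)}z\colon\beta\,.
    \]
  \item For arbitrary counting moduli, one can compute in polynomial
    time formulas $\alpha,\beta\in\FO$ with
    \[
      \varphi\iff\exists u\,\forall v\,\exists w\colon
      \bigl(\alpha\land Iz\colon(\beta,\ 0\le z<w)\bigr)\,.
    \]
  \end{enumerate}
\end{thm}

\begin{proof}
  By Theorem~\ref{T-HK}(1), assume $\varphi\in\FOMOD$. Let $n=|\varphi|$
  and $m=\kappa n$, and let $\Pi$ be the set of prime divisors of the
  counting moduli. If $\Pi=\emptyset$, then $\varphi\in\FO$ and both
  claims are trivial. Otherwise, $\Pi$ consists of at most $n$ primes,
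  each at most $2^n$.

  Consider the algorithm that, on input $\varphi$, applies
  Lemma~\ref{L-prop}, then Lemma~\ref{L-isolate} with the least prime
  from $\Pi$, and finally Proposition~\ref{P-flatten} to the formula $H$
  and the empty block. The first two steps take time
  $(A_{O(n)})^{O(n)}=A_{O(n)}$. The last step takes time
  \[
    \bigl(A_{O(n)}\bigr)^{2^{O(n|\Pi|)}}=A_{O(n|\Pi|)}\le A_{O(n^2)}\,.
  \]
  The algorithm produces a circuit $C(X,R,V,W)$ and a function $\rho$.
  Let $N(\bar a,r,v)$ be the value of $\#_WC$ when $X$, $R$ and $V$
  represent $\bar a$, $r$ and $v$. Then $\rho(N(\bar a,r,v))\in\{0,1\}$,
  and for $\norm{\bar a}<B_{m+1}$ we have
  \begin{equation}\label{eq:main}
    \varphi(\bar a)\iff\exists r\in[0,2^{|R|})\ \forall v\in[0,2^{|V|})\colon
    \rho\bigl(N(\bar a,r,v)\bigr)=1\,.
  \end{equation}

  Our translation does not run this algorithm, but only describes it.
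  Call $u$ \emph{proper} if $u=\langle\bar a,r\rangle$, where $\bar a$ has
  the length of $\bar x$, $\norm{\bar a}<B_{m+1}$, and $0\le r<2^{|R|}$.
  Consider the following relations:
  \begin{itemize}
  \item $\fm{Ext}(y,u)$: $u=\langle\bar a,r\rangle$ is proper and
    $y=\langle\bar a\rangle$;
  \item $\fm{Range}(v)$: $0\le v<2^{|V|}$;
  \item $\fm{Sat}(u,v,z)$: $u=\langle\bar a,r\rangle$ is proper,
    $0\le v<2^{|V|}$, $0\le z<2^{|W|}$, and $C(\bar a,r,v,z)$ is true;
  \item $\fm{Dec}(w)$: $0\le w\le2^{|W|}$ and $\rho(w)=1$.
  \end{itemize}
  Each of them is decided by a fixed Turing machine that receives a
  number encoding $\varphi$ as an additional input and starts by running
  the above algorithm. All tuples in these relations have $A_{O(n^2)}$
  bits and are accepted within $A_{O(n^2)}$ steps. We apply
  Lemma~\ref{L-machine} with a sufficiently large $j=O(n^2)$ and fix the
  additional input by a constant. This yields, in polynomial time,
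  first-order formulas that define exactly these four relations. Set
  \[
    \gamma(\bar x,u)=\exists\bar x'\,\exists y\colon
    \bigl(\fm{Rep}_m(\bar x,\bar x')\land\fm{Code}_{m+1}(\bar x',y)\land\fm{Ext}(y,u)\bigr)\,.
  \]
  This formula says that $u=\langle\bar a,r\rangle$ is proper and
  $\bar a\sim_m\bar x$. By \eqref{eq:main} and Corollary~\ref{C-rep},
  $\varphi(\bar x)$ holds iff there is $u=\langle\bar a,r\rangle$
  satisfying $\gamma$ such that $\rho(N(\bar a,r,v))=1$ for all $v$
  satisfying $\fm{Range}$. For such $u$ and $v$, the formula $\fm{Sat}$
  has exactly $N(\bar a,r,v)$ witnesses $z$.

  In case (1), we have $\Pi=\{p\}$. So $\rho(N(\bar a,r,v))=1$ iff
  $N(\bar a,r,v)\equiv_p1$. We take
  \[
    \beta=\gamma(\bar x,u)\land
    \bigl(\fm{Sat}(u,v,z)\lor(\lnot\fm{Range}(v)\land z=0)\bigr)\,.
  \]
  If $\gamma$ fails, $\beta$ has no witness, so this $u$ is rejected. If
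  $\gamma$ holds and $v$ is out of range, $\beta$ has exactly one witness,
  so this $v$ imposes no condition. In the remaining case, $\beta$ has
  $N(\bar a,r,v)$ witnesses. This proves (1).

  In case (2), we take $\beta=\fm{Sat}(u,v,z)$ and
  \[
    \alpha=\gamma(\bar x,u)\land\bigl(\fm{Range}(v)\to\fm{Dec}(w)\bigr)\,.
  \]
  Suppose $\gamma$ holds. If $v$ is out of range, $w=0$ is a suitable
  value. Otherwise, $\fm{Dec}$ requires $w\ge0$, the H\"artig quantifier
  forces $w=N(\bar a,r,v)$, and $\fm{Dec}$ checks $\rho(w)=1$.
\end{proof}

For closed formulas, the same constructions give a decision procedure.

\begin{cor}\label{C-sharp}
  Truth of a closed formula $\varphi$ of the full logic can be decided
  deterministically in time $2^{2^{\mathrm{poly}(|\varphi|)}}$ with one
  query, of doubly exponential length, to a $\#\mathrm P$-oracle.
\end{cor}

\begin{proof}
  Use Theorem~\ref{T-HK}(1), Lemma~\ref{L-prop}, and
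  Lemma~\ref{L-isolate} with $p=2$ to compute $F^*(R)$. By
  Lemma~\ref{L-isolate}(1), $\varphi$ holds iff $\#_RF^*>2^{|R|-1}$.
  Proposition~\ref{P-flatten} with $W_0=R$ recovers this number from the
  number of satisfying assignments of one circuit. The time bound is
  obtained as in the preceding proof.
\end{proof}

\section{The cost of removing the last quantifier}

One counting quantifier can be reached in polynomial time, and none in
exponential time. We now ask whether this gap is necessary.

\subsection{Translations by templates}

A \emph{parity template for $j$} is a closed first-order formula with an
additional unary predicate $P$ that, for all $P\subseteq[0,B_j)$, holds
iff $|P|$ is even. Recall that the interval $[0,B_j)$ is definable by a
formula of size $O(j)$, so ranges of this magnitude do occur.

We use H\aa stad's theorem \cite{Has86}: there is $\varepsilon>0$ such
that circuits of depth $d$ with negations and with conjunctions and
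disjunctions of unbounded fan-in need size $2^{\varepsilon N^{1/d}}$ to
compute the parity of $N\ge2$ bits.

\begin{prop}\label{P-template}
  The least size of a parity template for $j$ is $\Theta(2^j)$.
\end{prop}

\begin{proof}
  The upper bound is Lemma~\ref{L-list}. Let $\tau$ be a template of size
  $s$. Given $P\subseteq[0,B_j)$, replace each atomic formula $P(t)$ by
  $\bigvee_{b\in P}t=b$. The result has quantifier depth at most $s$,
  coefficients and moduli at most $2^{O(s)}$, and constants at most
  $B_j+2^{O(s)}$. By Theorem~\ref{T-HK}(2), all subformulas of $\tau$
  therefore define $m$-invariant sets, for some $m=O(s+j)$ with
  $m\ge s+3$ that does not depend on $P$. By Corollary~\ref{C-witness}, a
  quantifier in the scope of $i$ others can be restricted to integers of
  absolute value less than $B_{m+3i+3}$, again independently of $P$.

  Now expand the restricted quantifiers into disjunctions, using a
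  bounded number of gates for each subformula and each assignment to
  its free variables. We obtain a circuit of depth $O(s)$ and size
  $B_{O(s+j)}$ that computes the parity of the $B_j$ bits describing $P$.
  H\aa stad's theorem gives
  \[
    A_{O(s+j)}\ge\varepsilon\cdot B_j^{1/O(s)}\,.
  \]
  Taking logarithms yields $A_j\le2^{O(s+j)}$. Hence $2^j=O(s+j)$, and so
  $s=\Omega(2^j)$.
\end{proof}

\subsection{Arbitrary translations}

Fix a prime $p$. Let $\ModSAT$ be the set of Boolean circuits whose
number of satisfying assignments is not divisible by $p$. For an input
of length $N\ge4$, we write $\lambda=\lceil\log\log N\rceil$, so that
$N\le A_\lambda$.

Short first-order formulas yield algorithms for this problem even if we
do not know how to find them. As in the argument of Karp and Lipton
\cite{KL80}, the algorithm guesses the formula and checks it.

\begin{lem}\label{L-algorithm}
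  There is an integer $c_0\ge1$ with the following property. Let
  $g(n)\ge n$ be computable in time polynomial in $g(n)$. Suppose that
  every formula $\exists^{(t,p)}z\colon\beta$ with $\beta\in\FO$ and of
  size at most $n$ has an equivalent in $\FO$ of size at most $g(n)$.
  Then an alternating Turing machine accepts $\ModSAT$ in time
  $A_{O(s)}$ with $O(s)$ alternations, where $s=g(c_0\lambda)$.
\end{lem}

\begin{proof}
  Lemma~\ref{L-machine} provides a formula $\fm{Eval}(x,z)$ of size
  $O(\lambda)$ that, for each code $x$ of a circuit of length at most
  $A_\lambda$ and each assignment $z$ to its inputs, says that $z$
  satisfies this circuit. Choose $c_0$ such that
  \[
    \pi(x,y,r)=\exists^{(r,p)}z\colon\bigl(0\le z<y\land\fm{Eval}(x,z)\bigr)
  \]
  has size at most $c_0\lambda$.

  Given a circuit $C$ with code $x$ and $\ell$ inputs, the machine guesses
  a formula $\psi(x,y,r)\in\FO$ of size at most $s$. It then checks
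  universally that
  \begin{enumerate}
  \item $\psi(x,0,0)$ holds,
  \item $\psi(x,y,r)$ implies $\psi\bigl(x,y+1,(r+[C(y)])\bmod p\bigr)$ for
    all $0\le y<2^\ell$ and $0\le r<p$, and
  \item $\psi(x,2^\ell,0)$ does not hold.
  \end{enumerate}
  If $C\in\ModSAT$, any equivalent of $\pi$ passes these checks.
  Conversely, (1) and (2) imply $\psi(x,2^\ell,r)$, where $r$ is the
  number of satisfying assignments of $C$ modulo $p$. Then (3) implies
  $r\neq0$.

  The arguments of $\psi$ are smaller than $B_{\lambda+2}$. By
  Lemma~\ref{L-invariant} and Corollary~\ref{C-witness}, its quantifiers
  can thus be restricted to integers with $A_{O(s)}$ bits. The machine
  verifies a claimed truth value recursively. At a quantifier, it
  branches existentially or universally over these integers. At a
  connective, it guesses the truth values of the operands and verifies
  them universally. This takes time $A_{O(s)}$ and $O(s)$ alternations.
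\end{proof}

Theorem~\ref{T-one} provides a converse.

\begin{thm}\label{T-equiv}
  Let $p$ be a prime, and let $L_p$ be the set of formulas of the full
  logic whose counting moduli are powers of $p$. The following are
  equivalent.
  \begin{enumerate}
  \item Formulas from $L_p$ can be translated into equivalent formulas
    from $\FO$ in polynomial time.
  \item Formulas from $L_p$ have equivalents in $\FO$ of polynomial size.
  \item For some polynomial $f$, an alternating Turing machine accepts
    $\ModSAT$ in time $2^{2^{f(\lambda)}}$ with $f(\lambda)$
    alternations, where $\lambda=\lceil\log\log N\rceil$ for inputs of
    length $N$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Clearly (1) implies (2), and (2) implies (3) by
  Lemma~\ref{L-algorithm}. Assume (3), let $\varphi\in L_p$, and use the
  notation from the proof of Theorem~\ref{T-one}. For proper
  $u=\langle\bar a,r\rangle$ and $v$ in range, we have
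  $\rho(N(\bar a,r,v))=1$ iff the circuit $C(\bar a,r,v,W)$ with inputs
  $W$ belongs to $\ModSAT$. Since $|\Pi|=1$, this circuit has length
  $A_{O(n)}$. So there is an even number $j$, polynomial in $n$, such
  that the machine from (3) runs on it for at most $A_j$ steps in $j$
  phases. We may assume that the phases, some of which may be empty,
  are alternately existential and universal and that all branching is
  binary.

  Let the bits of $y_i\in[0,B_j)$ determine the choices in phase $i$. A
  fixed deterministic machine, given $u$, $v$,
  $y=\langle y_1,\dots,y_j\rangle$ and the number encoding $\varphi$, can
  construct the circuit and test whether the resulting computation
  accepts. It needs time $A_{\mathrm{poly}(n)}$. Let $\fm{Run}(u,v,y)$ be
  the corresponding formula from Lemma~\ref{L-machine}, and set
  \[
    \fm{Acc}(u,v)=\exists y_1\,\forall y_2\cdots\forall y_j\,\exists y\colon
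    \bigl(\fm{Code}_j(y_1,\dots,y_j,y)\land\fm{Run}(u,v,y)\bigr)\,,
  \]
  with $y_1,\dots,y_j$ restricted to $[0,B_j)$. Then $\varphi$ is
  equivalent to the first-order formula
  \[
    \exists u\colon\Bigl(\gamma(\bar x,u)\land\forall v\colon
    \bigl(\fm{Range}(v)\to\fm{Acc}(u,v)\bigr)\Bigr)\,,
  \]
  which can be computed in polynomial time.
\end{proof}

\begin{cor}\label{C-barrier}
  Let $p$ be a prime.
  \begin{enumerate}
  \item If $L_p$ is superpolynomially more succinct than $\FO$, then
    $\ModSAT$ lies outside the polynomial hierarchy, and hence
    $\mathrm P\neq\mathrm{PSPACE}$.
  \item There is $\delta>0$ with the following property. If all formulas
    $\exists^{(t,p)}z\colon\beta$ with $\beta\in\FO$ and of size $n$ have
    equivalents in $\FO$ of size $O(2^{\delta n})$, then $\ModSAT$ is
    accepted in alternating time $2^{N^{o(1)}}$ with $O(\sqrt{\log N})$
    alternations.
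  \end{enumerate}
\end{cor}

\begin{proof}
  A polynomial in $N$ is bounded by $A_{\lambda+O(1)}$. So membership of
  $\ModSAT$ in the polynomial hierarchy implies condition (3) of
  Theorem~\ref{T-equiv}. Since $\ModSAT\in\mathrm{PSPACE}$, this proves
  (1). For (2), apply Lemma~\ref{L-algorithm} with $\delta=1/(2c_0)$. Then
  $s=O(2^{\lambda/2})=O(\sqrt{\log N})$ and $A_{O(s)}=2^{N^{o(1)}}$.
\end{proof}

Thus, unless modular counting has subexponential algorithms with few
alternations, the bound $2^{O(|\varphi|)}$ in Theorem~\ref{T-none} is
optimal up to the constant in the exponent.

For formulas that involve several primes, Theorem~\ref{T-one} uses a
H\"artig quantifier. The reason is that the function $\rho$ needs the
number of witnesses modulo a prime power of doubly exponential length,
and such a modulus cannot be written into a short formula. We do not
know whether formulas that count both modulo $2$ and modulo $3$ have
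polynomial-size equivalents whose only counting quantifiers are a
bounded number of modulo-counting ones.

\end{document}
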